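# A tube formula for testing the absence of a signal under one-step ahead adaptive $D$-optimal design

Claude

*Autonomous unpublished manuscript*

**Abstract** We study adaptive design for the regression model $\beta_0+\beta h(x,\tau)$ with normal errors when there is no signal ($\beta=0$), so that $\tau$ is not identifiable. The model is assumed smooth and identifiable from any saturated design when $\beta\neq0$, with unique locally $D$-optimal designs. We show that the one-step ahead $D$-optimal algorithm then has every locally optimal design as a limit point, almost surely. We nevertheless obtain the exact tail asymptotics of the likelihood-ratio statistic: the Hotelling–Weyl tube formula holds, with the volume element at each $\tau$ computed under the design that is optimal for that $\tau$. For a continuously monitored test this is proved for a general class of adaptive rules on a compact, possibly finite, design space. For a fixed sample size it is proved for the one-step ahead algorithm with one design variable, when the optimal designs are saturated and non-degenerate. In that case the test that treats the realized design as fixed has size asymptotic to $R\alpha$, for large samples and small levels $\alpha$, with $R$ explicit. In the Emax model on a dose interval, $R$ always exceeds one and can be arbitrarily large.

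**Key words:** adaptive design, $D$-optimal design, dose-response, likelihood-ratio test, tube formula

# 1 Introduction: motivation and statement of the problem

An adaptive experiment places each design point according to the current parameter estimate, and its data are often analysed as if the points had been fixed beforehand. Ford et al. (1985) and Wu (1985) discuss this practice. For the one-step ahead $D$-optimal algorithm, Pronzato (2010) justifies it asymptotically on a finite design space: the estimator is consistent, the information matrix converges to the optimal one, and the usual normal approximation holds. Freise et al. (2021a,b) extend these results to compact design spaces.

All these results require the true parameter to be identifiable. This excludes the first hypothesis tested in a dose-response study, namely that the dose has no effect. Consider the observations

$$Y_k=\beta_0+\beta\,h(x_k,\tau)+\varepsilon_k ,\tag{1}$$

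where the $\varepsilon_k$ are independent $\mathcal N(0,1)$, $x_k\in\mathcal X$ and $\tau\in T\subset\mathbb R^r$. When $\beta=0$, the estimate of $\tau$ is pure noise, and it is this noise that drives the design. We ask for the probability that such an experiment reports a signal.

For a design measure $\xi$ on $\mathcal X$, put

$$h_\xi(x,\tau)=h(x,\tau)-\int h(\cdot,\tau)\,d\xi,\qquad v(\xi,\tau)=\int h_\xi^2(\cdot,\tau)\,d\xi,\qquad \gamma_\xi=h_\xi/\sqrt v .$$

With $\xi_k$ the empirical measure of $x_1,\dots,x_k$, define

$$S_k(\tau)=\sum_{i\le k}Y_i\,h_{\xi_k}(x_i,\tau),\qquad Z_k(\tau)=\frac{S_k(\tau)}{\sqrt{k\,v(\xi_k,\tau)}},\qquad L_k=\frac12\max_{\tau\in T}Z_k^2(\tau).$$

Then $L_k$ is the log-likelihood-ratio statistic for $\beta=0$, and the maximizer $\hat\tau^k$ is the least-squares estimator of $\tau$. We write $P_{\beta,\tau}$ for the law of the data and $P_0$ when $\beta=0$.

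For a *fixed* design $\xi$ the answer is classical, see Hotelling (1939), Weyl (1939), Davies (1977) and Knowles and Siegmund (1989). Let $G(\xi,\tau)$ be the Gram matrix in $L^2(\xi)$ of the partial derivatives of $\gamma_\xi$ with respect to $\tau$, and put

$$\lambda(\xi,\tau)=\det{}^{1/2}G(\xi,\tau),\qquad \Psi(u)=2(2\pi)^{-(r+1)/2}u^{r-1}e^{-u^2/2}.$$

The tube formula states that, as $u\to\infty$,

$$P_0\{L_N>u^2/2\}\sim V(\xi)\Psi(u),\qquad V(\xi)=\int_T\lambda(\xi,\tau)\,d\tau.\tag{2}$$

Dette et al. (2015) and Gutjahr and Bornkamp (2017) develop the likelihood-ratio test for dose-response studies with fixed designs. Adaptive studies have been assessed by simulation (Bornkamp et al., 2011), or analysed with tests built for two stages (Miller, 2010; Ma and McDermott, 2021). In bandit problems, allocations that fail to concentrate are known to invalidate normal approximations (Zhang et al., 2020). We know of no counterpart of (2) for a fully adaptive design.

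We prove that, under the conditions stated below, $V(\xi)$ must be replaced by

$$V^*=\int_T\lambda(\xi^\tau,\tau)\,d\tau ,\tag{3}$$

where $\xi^\tau$ is the design to which the algorithm would converge if there were a signal with parameter $\tau$. Thus every design that the experiment might have reached contributes to the probability of a false detection.

Sect. 2 describes the algorithm and its behaviour without a signal. Sect. 3 contains the tube formulas, and Sect. 4 gives the error made by treating the design as fixed. Examples are in Sect. 5, and all proofs are in an appendix.

# 2 One-step ahead adaptive design without a signal

Throughout the paper we assume the following.

$\mathbf H_h$: $\mathcal X$ is a compact subset of a Euclidean space, $T$ is compact and convex with non-empty interior, and $h$ is infinitely differentiable on a neighbourhood of $\mathcal X\times T$.

Put $p=r+2$, $f_\tau(x)=(1,h(x,\tau),\nabla_\tau^\top h(x,\tau))^\top$ and

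$$\mu(x,\tau)=f_\tau(x)f_\tau^\top(x),\quad M(\xi,\tau)=\int\mu(\cdot,\tau)\,d\xi,\quad d(x,\xi,\tau)=f_\tau^\top(x)M^{-1}(\xi,\tau)f_\tau(x).$$

For $\beta\ne0$, the information matrix of (1) is a diagonal rescaling of $M(\xi,\tau)$, so $D$-optimality depends on $\tau$ only. The one-step ahead algorithm, which is the adaptive form of that of Wynn (1970), is therefore

$$x_{k+1}=\arg\max_{x\in\mathcal X}d(x,\xi_k,\hat\tau^k).\tag{4}$$

It starts from any fixed design with at least $p$ distinct points. Ties, here and in the definition of $\hat\tau^k$, are broken in a fixed measurable way.

Call $\xi$ *identifying* if, in $L^2(\xi)$ and for every $\tau\in T$, the components of $f_\tau$ are linearly independent and $h(\cdot,\tau)\notin\mathrm{span}\{1,h(\cdot,\tau')\}$ for all $\tau'\ne\tau$. For algorithm (4) we use two conditions. The first is the saturated identifiability of Pronzato (2010), required only for $\beta\neq0$.

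$\mathbf H_{\mathcal X}$-(i): Every design with at least $p$ support points is identifying.

$\mathbf H_{\mathcal X}$-(ii): For each $\tau\in T$, the design $\xi_D^*(\tau)$ that maximizes $\det M(\xi,\tau)$ is unique.

Some of our results hold for other rules. By a *rule* we mean a choice of $x_{k+1}$ as a measurable function of the differences $Y_i-Y_1$, $i\le k$. The value of $\beta_0$ then plays no role, and we set it to zero. Let "dist" denote the Wasserstein distance of order one between designs. A rule is *stable* if it has the following two properties, whatever the data.

**S**-(i): There are a compact set $\Xi_0$ of identifying designs and an integer $k_0$ such that $\xi_k\in\Xi_0$ for all $k\ge k_0$.

**S**-(ii): There is a continuous map $\tau\mapsto\xi^\tau\in\Xi_0$ with the following property. For every $\epsilon>0$ there is $\delta>0$ such that, for all $\tau\in T$ and $N\ge1/\delta$,
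$$\frac1N\sum_{k_0\le k<N}\|\hat\tau^k-\tau\|\le\delta\quad\Longrightarrow\quad\mathrm{dist}(\xi_N,\xi^\tau)\le\epsilon .$$

The next lemma is a uniform version of Lemmas 2 and 3 of Pronzato (2010) and Lemma 2.2 of Freise et al. (2021b). Pronzato's observation that (4) spreads its points for an *arbitrary* sequence of estimates is essential here, because under $P_0$ the estimates carry no information.

**Lemma 1** *Under $H_{\mathcal X}$-(i) and $H_{\mathcal X}$-(ii), algorithm (4) is stable, with $\xi^\tau=\xi_D^*(\tau)$.*

**Theorem 1** *For a stable rule, $P_0$-almost surely, every design $\xi^\tau$, $\tau\in T$, is a limit point of the sequence $(\xi_k)$.*

Unless $\xi^\tau$ is constant, there is thus no limiting design to insert in (2).

# 3 The tube formula for adaptive designs

All limits below are taken as

$$u\to\infty,\quad N\to\infty,\quad u\le N^\kappa\ \text{ for some fixed }\kappa<1/2.\tag{5}$$

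We allow the critical value to depend on the realized design through a continuous function $\psi:\Xi_0\to\mathbb R$, and we write

$$V^*_\psi=\int_Te^{-\psi(\xi^\tau)}\lambda(\xi^\tau,\tau)\,d\tau .$$

The choice $\psi=0$ gives (3). We first consider a test repeated after each observation.

**Theorem 2** *For any stable rule and any fixed $\nu\in(0,1)$,*

$$P_0\Big\{L_k>\frac{u^2}2+\psi(\xi_k)\ \text{ for some }k\in[\nu N,N]\Big\}\sim\frac{u^2}2\,\log\frac1\nu\ V_\psi^*\,\Psi(u).$$

By Lemma 1, this covers algorithm (4) on finite and on continuous design spaces.

A single test after $N$ observations is more delicate. Stability determines $L_N$ only up to an error $o(u^2)$, while a shift of order one changes the tail probability by a constant factor. We therefore need a much finer description of (4).

Suppose that $\mathcal X\subset\mathbb R$ is a finite union of closed intervals and isolated points. By the equivalence theorem of Kiefer and Wolfowitz (1960), $\Delta(x)=p-d(x,\xi^\tau,\tau)$ is nonnegative on $\mathcal X$ and vanishes on the support of $\xi^\tau=\xi_D^*(\tau)$. We call $\tau$ *regular* when:

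- $\Delta$ has exactly $p$ zeros $z_1,\dots,z_p$ in $\mathcal X$, so that $\xi^\tau$ gives mass $1/p$ to each;
- $\Delta''(z_j)>0$ if $z_j$ is interior to $\mathcal X$;
- $\Delta'(z_j)\neq0$ if $z_j$ is a non-isolated boundary point of $\mathcal X$.

Let $I=\{\beta:c_1u\le|\beta|\sqrt N\le c_2u\}$, where $0<c_1<v(\xi^\tau,\tau)^{-1/2}<c_2$ for all $\tau$. The main step is the following local limit theorem.

**Lemma 2** *Consider algorithm (4) under $H_{\mathcal X}$-(i) and $H_{\mathcal X}$-(ii), and let $\tau$ be regular. Uniformly over intervals $J\subset[-\sqrt u,\sqrt u]$ of length $|J|\le1$,*

$$\int_IP_{\beta,\tau}\{L_N-u^2/2\in J\}\,d\beta=\frac{2|J|+o(1)}{u\sqrt{N\,v(\xi^\tau,\tau)}} .$$

*If every $\tau\in T$ is regular, this also holds uniformly in $\tau$.*

**Theorem 3** *Let $\mathcal X\subset\mathbb R$ be as above, and consider algorithm (4) under $H_{\mathcal X}$-(i) and $H_{\mathcal X}$-(ii). If every $\tau\in T$ is regular, then*

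$$P_0\{L_N>u^2/2+\psi(\xi_N)\}\sim V_\psi^*\,\Psi(u).$$

*Without this last assumption, the lower limit of the ratio of this probability to $\Psi(u)$ is at least the integral of $e^{-\psi(\xi^\tau)}\lambda(\xi^\tau,\tau)$ over the regular values of $\tau$.*

**Remark 1** The results also hold for the model without intercept. One takes $h_\xi=h$, $p=r+1$, and removes the constant function from the definitions. The proofs are unchanged, except that no centring is needed.

**Remark 2** Algorithm (4) does not use the error variance. If this variance is unknown, $L_N$ may be divided by the sample variance of the responses, which is consistent under $P_0$. Theorem 3, applied to $\psi\pm\epsilon$, shows that the formula persists when upper and lower limits in $N$ are taken before $u\to\infty$.

# 4 Treating the design as fixed

Let $c_\alpha(\xi)$ be the exact critical value of $L_N$ at level $\alpha$ for the fixed design $\xi$. An analyst who ignores the adaptation rejects $\beta=0$ when $L_N>c_\alpha(\xi_N)$. Define

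$$R=\int_T\frac{\lambda(\xi^\tau,\tau)}{V(\xi^\tau)}\,d\tau .$$

**Corollary 1** *Under the conditions of Theorem 3, with every $\tau$ regular,*

$$P_0\{L_N>c_\alpha(\xi_N)\}/\alpha\to R$$

*when $\alpha\to0$ and $N\to\infty$ with $\log(1/\alpha)\le N^{\kappa'}$ for some fixed $\kappa'<1$. In the same limit, the test that rejects when $L_N>u^2/2$, with $u$ the large root of $V^*\Psi(u)=\alpha$, has size $\alpha[1+o(1)]$.*

If $R>1$, then for every sufficiently small *fixed* level $\alpha$ the size of the first test has a lower limit larger than $\alpha$ as $N\to\infty$. Taking more observations does not remove the error, in contrast with the identifiable case.

The same factor appears in Theorem 2. The boundary $\psi=\log V$ gives $V_\psi^*=1$ when $\xi^\tau$ does not depend on $\tau$, and $V^*_\psi=R$ in general.

**Remark 3** These are tail results for normal errors. We do not prove that $L_N$ converges in distribution, and we give no error bound at a level such as $0.05$, where a fully specified rule can be calibrated by simulation. On a finite design space some optimal designs typically have more than $p$ points. Theorems 1 and 2 then apply in full, but Theorem 3 gives only a lower bound.

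# 5 Examples

In each example $T=[\tau_-,\tau_+]\subset(0,\infty)$, and $\lambda(\xi,\tau)$ is the angular speed of the unit vector $\gamma_\xi(\cdot,\tau)$.

**Example 1:** Emax model. Take $h(x,\tau)=x/(\tau+x)$ and $\mathcal X=[0,1]$, and put $z=h(x,\tau)/h(1,\tau)$. The components of $f_\tau$ span the quadratic polynomials in $z$. For $\tau'\ne\tau$, the function $a+bh(x,\tau')-h(x,\tau)$ is a nonzero rational function whose numerator has degree at most two. Hence $H_{\mathcal X}$-(i) holds.

The optimal design is supported at $z=0,1/2,1$, and $\Delta=(9/2)t^2(1-t^2)$ with $t=2z-1$. So $H_{\mathcal X}$-(ii) holds and every $\tau$ is regular.

Put $s=\log[\tau/(1+\tau)]$, which ranges over an interval of length

$$\ell=\log\frac{\tau_+(1+\tau_-)}{\tau_-(1+\tau_+)} .$$

On the support of $\xi^\tau$, the function $h(\cdot,\tau')$ is proportional to $(0,z',1)$, where $2z'-1=\tanh[(s-s')/2]$. After centring, this vector makes the angle $A(s-s')$ with $(-1,0,1)$, where

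$$A(w)=\arctan\big[\tanh(w/2)/\sqrt3\,\big].$$

Therefore

$$V^*=\frac{\ell}{2\sqrt3},\qquad R=\frac1{2\sqrt3}\int_0^\ell\frac{dw}{A(w)+A(\ell-w)} .$$

Since $A(w)<\min\{w/(2\sqrt3),\pi/6\}$ for $w>0$, we obtain

$$R>\max\{1,\ \sqrt3\,\ell/(2\pi)\}.$$

Ignoring the adaptation thus inflates small levels for every choice of $T$, by a factor that is unbounded as $\tau_-\to0$. For $T=[0.001,1.5]$, numerical integration gives $R\simeq2.28$.

On a finite set of at least three doses, the quartic $\Delta$ has at most four zeros, and the optimal matrix determines the weights on them. So $H_{\mathcal X}$-(ii) still holds, and Theorems 1 and 2 apply.

**Example 2:** Michaelis–Menten regression. Take the same $h$ without intercept, and $\mathcal X=[\underline x,1]$ with $0<\underline x<\tau_-/(1+2\tau_-)$. For $x\ne x'$, the ratio $h(x,\tau)/h(x',\tau)$ has a non-vanishing derivative in $\tau$, which gives $H_{\mathcal X}$-(i).

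The optimal design is supported at $z=1/2$ and $z=1$, and $\Delta=2(2z-1)^2(1-z)(1+5z)$. Every $\tau$ is regular. The relevant angle is now $\arctan z'$, so that $V^*=\ell/5$, $V(\xi^\tau)<\pi/4$ and $R>4\ell/(5\pi)$.

**Example 3:** Exponential regression. Take $h(x,\tau)=e^{-\tau x}$ without intercept, and $\mathcal X=[0,\bar x]$ with $\bar x>1/\tau_-$. Condition $H_{\mathcal X}$-(i) holds as in Example 2, and the optimal design is supported at $0$ and $1/\tau$.

With $t=\tau x$ we have $\Delta=2e^{-2t}[e^{2t}-(1-t)^2-e^2t^2]$. The bracket has at most three zeros counted with multiplicity, so its zeros are a simple one at $0$ and a double one at $1$. Every $\tau$ is regular. The angle is $\arctan e^{-\tau'/\tau}$, which gives

$$V^*=\frac{\log(\tau_+/\tau_-)}{2\cosh1},\qquad R>\frac{4V^*}{\pi}.$$

# Appendix: proofs

The letters $c,C$ denote positive constants that may change from line to line. We extend $h$ to a smooth function with compact support. On $\Xi_0\times T$, the quantities $M$, $v$ and $G$ are bounded and have bounded inverses. They and their derivatives in $\tau$ are Lipschitz functions of $\xi$.

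*Proof of Lemma 1.* We follow Freise et al. (2021b) for S-(i) and Pronzato (2010) for S-(ii).

Let $M=M(\xi_k,\hat\tau^k)$ and $\bar d=d(x_{k+1},\xi_k,\hat\tau^k)$. Then $\bar d\ge p$. Also $\bar d\ge c/\lambda_{\min}(M)$, because the vectors $f_\tau(x)$ span $\mathbb R^p$ uniformly in $\tau$.

Let $O$ be an open ball of radius $\epsilon$ that contains $x_{k+1}$ and has $\xi_k(O)>0$. Let $\bar f$ be the mean of $f_{\hat\tau^k}$ over $O$ under $\xi_k$. Since $M\succeq\xi_k(O)\bar f\bar f^\top$, we have $\bar f^\top M^{-1}\bar f\le1/\xi_k(O)$. The triangle inequality gives

$$\sqrt{\bar d}\le\xi_k(O)^{-1/2}+C\epsilon\sqrt{\bar d}.$$

For a small fixed $\epsilon$, such a ball can therefore receive a new point only when its mass is at most $1/(p-1/4)$. Hence all these balls have mass at most $1/(p-1/2)$ for $k\ge k_0$, with $k_0$ independent of the data. The designs with this property form a compact set, and each has at least $p$ support points. By uniqueness, $\xi_D^*(\tau)$ is continuous in $\tau$. Adding these optimal designs to the set gives $\Xi_0$.

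Now fix $\tau$ and put

$$g_k=\log\det M(\xi^\tau,\tau)-\log\det M(\xi_k,\tau),\qquad o_k=\max_xd(x,\xi_k,\tau)-d(x_{k+1},\xi_k,\tau).$$

The rank-one update of the determinant gives $g_k-g_{k+1}=[d(x_{k+1},\xi_k,\tau)-p]/k+O(k^{-2})$. Concavity gives $g_k\le\max_xd(x,\xi_k,\tau)-p$. Therefore

$$k\,g_{k+1}\le(k-1)g_k+o_k+C/k,\qquad k\ge k_0.\tag{6}$$

By (4), $o_k\le C\|\hat\tau^k-\tau\|$. Summing (6) shows that $g_N\le C\delta+C(\log N)/N$ under the premise of S-(ii). Compactness and uniqueness of the optimum give the conclusion. ■

*Preliminary estimates.* Consider a stable rule under $P_{\beta,\tau}$, and let $\mathcal F_k$ be generated by $Y_1,\dots,Y_k$. Let

$$W_k=\Big(\sum_{i\le k}\varepsilon_i,\ \sum_{i\le k}\varepsilon_ih(x_i,\cdot)\Big)\in\mathbb R\times C^3(T),\qquad\omega=N^{-1/2}\max_{k\le N}\|W_k\| .$$

Burkholder's inequality, applied in a Hilbert–Sobolev space that embeds in $C^3$, gives for every $q\ge2$

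$$E\Big[\max_{l\le n}\|W_{k+l}-W_k\|^q\,\Big|\,\mathcal F_k\Big]\le C_q\,n^{q/2}.\tag{7}$$

For $k\ge k_0$ we can write

$$Z_k(\tau')=b_k\rho_k(\tau')+w_k(\tau'),\qquad b_k=\beta\sqrt{k\,v(\xi_k,\tau)}.$$

Here $\rho_k(\tau')$ is the correlation of $h(\cdot,\tau)$ and $h(\cdot,\tau')$ under $\xi_k$, and $w_k=k^{-1/2}\sum_{i\le k}\varepsilon_i\gamma_{\xi_k}(x_i,\cdot)$ satisfies $\|w_k\|\le C\|W_k\|/\sqrt k$ in $C^3(T)$.

Put $t=\tau'-\tau$. Taylor's formula gives $\rho_k^2=1-t^\top G(\xi_k,\tau)t+O(\|t\|^3)$. Together with identifiability and compactness, this gives $\rho_k^2\le1-c\|t\|^2$ on $T$. Hence

$$Z_k^2(\tau')-Z_k^2(\tau)\le-c\,b_k^2\|t\|^2+C\big(|b_k|\,\|w_k\|+\|w_k\|^2\big)\|t\| .\tag{8}$$

The left side is nonnegative at $\hat\tau^k$, so

$$\|\hat\tau^k-\tau\|\le C\min\Big\{1,\frac{\|w_k\|}{|b_k|}\Big\},\qquad L_k=\frac{b_k^2}2+b_kw_k(\tau)+O(\|w_k\|^2).\tag{9}$$

Using $\min\{1,a\}\le\sqrt a$, we deduce

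$$\frac1N\sum_{k_0\le k<N}\|\hat\tau^k-\tau\|\le C\Big(\frac{\omega}{|\beta|\sqrt N}\Big)^{1/2}.\tag{10}$$

*Proof of Theorem 1.* Fix $\tau$ and a neighbourhood $O$ of $\xi^\tau$, and take $\beta=b/\sqrt N$. By (10) and S-(ii), there is $c>0$ such that $\omega\le cb$ implies $\xi_N\in O$ for large $N$.

For fixed $Y_1,\dots,Y_n$, the first $n$ observations contribute $o(1)$ to $\omega$. By (7), we can therefore choose $b$, independently of $n$, so that $P_{\beta,\tau}\{\xi_N\in O\mid\mathcal F_n\}\ge1/2$ for all large $N$.

The likelihood ratio of observations $n+1,\dots,N$ has conditional second moment at most $e^{Cb^2}$ under $P_0$. The Cauchy–Schwarz inequality gives $P_0\{\xi_N\in O\mid\mathcal F_n\}\ge e^{-Cb^2}/4$ for large $N$. The same lower bound then holds, for every $n$, for the conditional probability that $\xi_N\in O$ infinitely often. By Lévy's zero–one law this event has probability one. A countable family of neighbourhoods completes the proof. ■

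*A change of measure.* We integrate the likelihood ratio over the alternatives. This device comes from sequential analysis and scan statistics, see Lai and Siegmund (1977), Lalley (1983) and Siegmund and Yakir (2000).

On $\mathcal F_k$, the density of $P_{\beta,\tau}$ with respect to $P_0$ is $\exp\{\beta\sum Y_ih(x_i,\tau)-\beta^2\sum h^2(x_i,\tau)/2\}$. Under $P_0$, the mean $\bar Y_k$ is $\mathcal N(0,1/k)$ and is independent of the differences $Y_i-Y_1$, which determine the design. Integrating out $\bar Y_k$ shows that the likelihood ratio of the differences is $e^{\Lambda_k(\beta,\tau)}$, where

$$\Lambda_k(\beta,\tau)=\beta S_k(\tau)-\beta^2k\,v(\xi_k,\tau)/2 .$$

Put

$$B_k=\int_T\int_{\mathbb R}e^{\Lambda_k}\,d\beta\,d\tau=\int_T\Big[\frac{2\pi}{k\,v(\xi_k,\tau')}\Big]^{1/2}e^{Z_k^2(\tau')/2}\,d\tau' .$$

For $\nu\in(0,1]$, let $\sigma$ be the first $k\ge\nu N$ such that $L_k>u^2/2+\psi(\xi_k)$. Fubini's theorem, applied to each event $\{\sigma=k\}$, gives

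$$P_0\{\sigma\le N\}=\int_T\int_{\mathbb R}E_{\beta,\tau}\big[B_\sigma^{-1};\ \sigma\le N\big]\,d\beta\,d\tau .\tag{11}$$

We need two estimates of $B_k$. Within distance $1/(1+|b_k|)$ of $\hat\tau^k$, (9) shows that $\|\nabla Z_k^2\|\le C(1+|b_k|)(1+\|w_k\|)^2$. A small ball of radius $\epsilon$ centred in the convex body $T$ meets it in volume at least $c\epsilon^r$. Hence, in all cases,

$$B_k^{-1}\le C\sqrt k\,(1+|b_k|)^r(1+\|w_k\|)^{2r}e^{-L_k}.\tag{12}$$

Suppose next that $|b_k|\asymp u$, that $\|w_k\|\le u^{1/10}$, and that $\tau$ is at distance at least $u^{-1/2}$ from $\partial T$. For $\|t\|\le u^{-3/4}$,

$$\tfrac12Z_k^2(\tau+t)=\tfrac12Z_k^2(\tau)+b_k\,t^\top\nabla w_k(\tau)-\tfrac12b_k^2\,t^\top G(\xi_k,\tau)t+o(1).$$

By (8), the other values of $t$ contribute a vanishing fraction of $B_k$. Gaussian integration then gives

$$B_k^{-1}=[1+o(1)]\,(2\pi)^{-(r+1)/2}\sqrt{k\,v(\xi_k,\tau)}\ |b_k|^r\,\lambda(\xi_k,\tau)\,e^{-L_k}.\tag{13}$$

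Take $c_1$ small and $c_2$ large in the definition of $I$. If $|\beta|\sqrt N<c_1u$, then $\sigma\le N$ forces $\omega\ge cu$. If $|\beta|\sqrt N>c_2u$ and $\sigma\le N$, then either $\omega\ge c|\beta|\sqrt N$ or $L_\sigma\ge u^2/2+c\beta^2N$. Moreover, $e^{-L_\sigma}\le Ce^{-u^2/2}$ always. By (7) and (12), the values $\beta\notin I$ therefore contribute $O(u^{-q}e^{-u^2/2})$ to (11), for every $q$.

Call an event *negligible* if its $P_{\beta,\tau}$-probability is $O(u^{-q})$ for every $q$, uniformly over the parameters considered. By (7), (12) and the Cauchy–Schwarz inequality, negligible events can also be discarded from (11). For $\beta\in I$ and any $\eta>0$, the event $\{\omega>u^\eta\}$ is negligible. Outside it, with $\eta$ small, (9), (10) and S-(ii) give

$$\mathrm{dist}(\xi_k,\xi^\tau)=o(1),\qquad L_k=[1+o(1)]\,\beta^2k\,v(\xi^\tau,\tau)/2,\tag{14}$$

uniformly in $\tau$ and $k\in[\nu N,N]$.

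*Proof of Theorem 2.* The values of $\tau$ within $u^{-1/2}$ of $\partial T$ have volume $O(u^{-1/2})$. By (12), they contribute $o(u^{r+1}e^{-u^2/2})$ to (11).

For the other values, write $\beta=au/\sqrt{Nv(\xi^\tau,\tau)}$. By (13), the integrand with respect to $da\,d\tau$ is at most $Cu^{r+1}e^{-u^2/2}$, so it suffices to find its limit for almost every $a$. By (14), there is no crossing if $|a|<1$. If $|a|>\nu^{-1/2}$, then $L_\sigma-u^2/2\to\infty$ and the limit is zero.

If $1<|a|<\nu^{-1/2}$, then $\sigma\sim N/a^2$, so the boundary was not exceeded at time $\sigma-1$. Outside a negligible event, $\max_{i\le N}|\varepsilon_i|\le\log N$. One observation then changes $Z_k$ by $O(N^{-1/2}\log N)$, uniformly on $T$. It changes $L_k$ by $O(uN^{-1/2}\log N)$, which tends to zero by (5). Thus $L_\sigma=u^2/2+\psi(\xi^\tau)+o(1)$ and $|b_\sigma|\sim u$, and (13) becomes

$$B_\sigma^{-1}\sim(2\pi)^{-(r+1)/2}u^{r+1}e^{-u^2/2}\,e^{-\psi(\xi^\tau)}\lambda(\xi^\tau,\tau)/|\beta| .$$

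The integral of $d\beta/|\beta|$ over $1<|a|<\nu^{-1/2}$ is $\log(1/\nu)$, which gives the result. ■

*Proof of Lemma 2.* We first approximate $L_k$, with an error smaller than any positive power of $u$, by a function of $\beta$ whose slope is known (Steps 1–4). A short final stretch of observations then adds an independent normal variable that smooths out this error (Steps 5 and 6).

Fix a regular $\tau$. Write $v,G,M$ for the values at $(\xi^\tau,\tau)$, and put $h^\circ=h_{\xi^\tau}(\cdot,\tau)$. Let

$$m=\lfloor N/u^2\rfloor,\qquad\delta_k=\sqrt{m/k}.$$

Then $\beta^2\asymp1/m$ on $I$ and $\delta_N\asymp1/u$. By (5), $m$ exceeds a positive power of $u$. Unless stated otherwise, $m\le k\le N$.

We write $X\prec X'$, or $X=O_\prec(X')$, if for every $\eta>0$ we have $|X|\le u^\eta X'$ outside a negligible event, simultaneously for all indices involved. In particular, $\sum_{k=m}^N1/k\prec1$. To prove that an error known to be $O_\prec(1)$ is $O_\prec(\delta_k^2)$, we may assume that $\delta_k\le u^{-\eta}$ for an arbitrarily small $\eta>0$. We use this when making local expansions.

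Partition $\mathcal X$ into cells $U_j$ by assigning each point to a nearest $z_j$. Call $j$ *free* if $z_j$ is interior to $\mathcal X$. By regularity, on $U_j$,

$$\Delta(x)\asymp(x-z_j)^2\ \text{ if $j$ is free},\qquad\Delta(x)\asymp|x-z_j|\ \text{ otherwise}.\tag{15}$$

If every $\tau$ is regular, then the $z_j$ and the derivatives of $\Delta$ are continuous in $\tau$, and the set of free indices is locally constant. All constants below are then uniform in $\tau$.

Let $n_j(k)$ be the number of points among $x_1,\dots,x_k$ that lie in $U_j$. For free $j$, let $y_j(k)$ be the sum of $x_i-z_j$ over those points. Put $Q_k=\sum_{i\le k}\Delta(x_i)$.

We realize all the laws $P_{\beta,\tau}$, $\beta\in I$, on one probability space, by a construction that is standard for bandits (Lattimore and Szepesvári, 2020). Each cell has its own sequence of independent $\mathcal N(0,1)$ errors, with partial sums $E_j(n)$, and uses them in order. At any time, the unused errors are independent $\mathcal N(0,1)$ and independent of the past.

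Applying (7) between the $O(u^2)$ multiples of $m$ gives, for $0\le k\le l\le N$,

$$\|W_l-W_k\|\prec\sqrt{l-k+m},\qquad E_j(l)-E_j(k)\prec\sqrt{l-k+m}.\tag{16}$$

Hence $\|w_k\|\prec1$. By (9), $e_k=\|\hat\tau^k-\tau\|\prec\delta_k$.

*Step 1: rate of convergence of the design.* Strong concavity of $\log\det$ on bounded sets gives

$$g_k\ge Q_k/k+c\,\|M(\xi_k,\tau)-M\|^2.$$

By (15), moving each $x_i$ to the point $z_j$ of its cell moves $\xi_k$ by at most $C\sqrt{g_k}$. The matrices $\mu(z_j,\tau)$ are linearly independent, so the resulting weights are within $C\sqrt{g_k}$ of $1/p$. Thus $\mathrm{dist}(\xi_k,\xi^\tau)\le C\sqrt{g_k}$.

For $\tau'\in\{\tau,\hat\tau^k\}$, the function $d(\cdot,\xi_k,\tau')$ therefore differs from $p-\Delta$ by $O(\sqrt{g_k}+e_k)$ in $C^2$. Comparing a maximizer $x$ over the closure of $U_j$ with $z_j$ gives $\Delta(x)\le C(\sqrt{g_k}+e_k)|x-z_j|$. By (15),

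$$|x-z_j|\le C(\sqrt{g_k}+e_k).\tag{17}$$

If $j$ is not free, then $x=z_j$ as soon as the right side is small.

Since $\xi^\tau$ is saturated, $d(z_j,\xi^\tau,\tau')=p$ for *every* $\tau'$. Consequently

$$\|\nabla_{\tau'}d(x,\xi_k,\tau')\|\le C\big(|x-z_j|+\sqrt{g_k}\big).\tag{18}$$

Applying (17) and (18) at the maximizers for $\tau$ and for $\hat\tau^k$ gives $o_k\le Ce_k(\sqrt{g_k}+e_k)$.

Let $g^*=\max_kg_k/\delta_k^2$. When $e_k\le u^\eta\delta_k$ for all $k$, summing (6) from $m$ gives $g^*\le C(u^\eta\sqrt{g^*}+u^{2\eta})\log u$. So $g^*\prec1$, and

$$Q_k\prec m,\quad\mathrm{dist}(\xi_k,\xi^\tau)\prec\delta_k,\quad y_j(k)\prec k\delta_k,\quad x_{k+1}-z_j\prec\delta_k\ \text{ if }x_{k+1}\in U_j.\tag{19}$$

*Step 2: balance between the cells.* Put $a_j(k)=k/\sup_{U_j}d(\cdot,\xi_k,\hat\tau^k)$. Algorithm (4) selects a cell for which $a_j(k)$ is smallest.

Let $\bar z_j=z_j+y_j(k)/n_j(k)$ for free $j$, and $\bar z_j=z_j$ otherwise. By (15),

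$$M(\xi_k,\hat\tau^k)=\sum_j\frac{n_j(k)}k\,\mu(\bar z_j,\hat\tau^k)+O(Q_k/k).$$

The sum is the matrix of a saturated design, so $d(\bar z_j,\xi_k,\hat\tau^k)=k/n_j(k)+O_\prec(\delta_k^2)$. The maximizer over $U_j$ is either $\bar z_j$ itself or a stationary point within $O_\prec(\delta_k)$ of it. Hence $a_j(k)=n_j(k)+O_\prec(m)$.

A cell is thus selected only when its count exceeds the smallest count by at most $O_\prec(m)$. Since the smallest count never decreases,

$$n_j(k)=k/p+O_\prec(m).\tag{20}$$

Let $\phi$ be a fixed smooth function. Replacing each $x_i$ by its $z_j$ in $\sum\varepsilon_i\phi(x_i)$ leaves as remainder a martingale with conditionally normal increments and total conditional variance at most $CQ_N$. The exponential maximal inequality, with (16), (19) and (20), gives

$$\sum_{i\le k}\varepsilon_i\phi(x_i)=\sum_j\phi(z_j)E_j(\lfloor k/p\rfloor)+O_\prec(\sqrt m).\tag{21}$$

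*Step 3: expansion of the estimator.* Define

$$\zeta_k=\frac{G^{-1}}{k\sqrt v}\sum_j\nabla_\tau\gamma_{\xi}(z_j,\tau)\big|_{\xi=\xi^\tau}\,E_j(\lfloor k/p\rfloor).$$

This vector does not depend on $\beta$, and $\|\zeta_k\|\prec k^{-1/2}$.

The function $\nabla_\tau\gamma_\xi(\cdot,\tau)$ is a linear combination of the components of $f_\tau$, with coefficients that are Lipschitz in $\xi$. So (19) and (21) give $\nabla w_k(\tau)=\sqrt{kv}\,G\zeta_k+O_\prec(\delta_k)$. Differentiating $Z_k^2=(b_k\rho_k+w_k)^2$ then gives

$$\frac{\nabla Z_k^2(\hat\tau^k)}{2\beta^2kv}=-G\,(\hat\tau^k-\tau-\zeta_k/\beta)+O_\prec(\delta_k^2).$$

Let $\Pi$ be the projection onto $T$ in the norm defined by $G$. The first-order condition for a maximum over the convex set $T$ says that $\hat\tau^k=\Pi[\tau+\zeta_k/\beta+O_\prec(\delta_k^2)]$. Since $\Pi$ is a contraction,

$$\hat\tau^k=\Pi(\tau+\zeta_k/\beta)+O_\prec(\delta_k^2).\tag{22}$$

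From (16) and (22), for $k\le l\le\min(2k,N)$,

$$\|\zeta_l-\zeta_k\|/|\beta|+\|\hat\tau^l-\hat\tau^k\|\prec\sqrt{m(l-k+m)}\,/k.\tag{23}$$

*Step 4: expansion of the design and of the statistic.* Primes on $\mu$ and $h^\circ$ denote derivatives in $x$. For free $i,j$, define

$$\Gamma_{ij}=\mathrm{tr}\big[M^{-1}\mu'(z_i,\tau)M^{-1}\mu'(z_j,\tau)\big],\qquad D=\mathrm{diag}\{\Delta''(z_j)\}.$$

The matrix $\Gamma$ is a Gram matrix, and $D$ is positive definite. By (19) and (20),

$$M(\xi_k,\hat\tau^k)=M(\xi^\tau,\hat\tau^k)+k^{-1}\sum_{j\text{ free}}y_j(k)\,\mu'(z_j,\tau)+O_\prec(\delta_k^2).$$

If $x_{k+1}$ lies in a free cell $U_j$, it is a stationary point of $d(\cdot,\xi_k,\hat\tau^k)$. Expanding this condition and using (22) gives $x_{k+1}-z_j=s_j(k)+O_\prec(\delta_k^2)$, where

$$s(k)=-D^{-1}\Gamma\,y(k)/k+K\,[\Pi(\tau+\zeta_k/\beta)-\tau]$$

and the matrix $K$ depends on $\tau$ only. Thus

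$$y_j(l)=\sum_{m\le k<l}\mathbf 1\{x_{k+1}\in U_j\}\,s_j(k)+O_\prec(m).$$

We may replace the indicators by $1/p$. Indeed, $s(k)\prec\delta_k$, and by (19) and (23) the oscillation of $s$ on the block $[tm,(t+1)m]$ is $O_\prec(1/t)$. Freezing $s$ on each block therefore costs $O_\prec(m)$ in total. Summation by parts over the blocks, with (20), costs $O_\prec(m)$ again. So

$$y(l)=p^{-1}\sum_{m\le k<l}s(k)+O_\prec(m).$$

Define $\tilde y_\beta$ by $\tilde y_\beta(m)=0$ and

$$\tilde y_\beta(k+1)=\Big(\mathrm{Id}-\frac{D^{-1}\Gamma}{pk}\Big)\tilde y_\beta(k)+\frac Kp\,[\Pi(\tau+\zeta_k/\beta)-\tau].$$

The partial sums $p^{-1}\sum s(k)$ satisfy the same recursion, with an extra term $O_\prec(m/k)$. For large $m$, the matrices in parentheses are contractions in the norm defined by $D$. Hence $y(k)=\tilde y_\beta(k)+O_\prec(m)$. The same contraction property gives, with $H=\sum_{k=m}^N\|\zeta_k\|\prec\sqrt N$,

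$$\|\tilde y_\beta(k)\|\le CH/|\beta|,\qquad\|\tilde y_\beta(k)-\tilde y_{\beta'}(k)\|\le CH\,|1/\beta-1/\beta'| .$$

By (19) and (20),

$$k\,v(\xi_k,\tau)=kv+2\sum_{j\text{ free}}(h^\circ h^{\circ\prime})(z_j)\,y_j(k)+O_\prec(m).$$

Also $b_kw_k(\tau)=\beta\sum_{i\le k}\varepsilon_ih^\circ(x_i)+O_\prec(1)$. Inserting these in (9) and using (21), we obtain

$$L_k=\beta^2kv/2+F_k(\beta)+O_\prec(1),\tag{24}$$

where

$$F_k(\beta)=\beta^2\sum_{j\text{ free}}(h^\circ h^{\circ\prime})(z_j)\,\tilde y_{\beta,j}(k)+\beta\sum_jh^\circ(z_j)E_j(\lfloor k/p\rfloor).$$

Outside a negligible event that does not depend on $\beta$, we have $|F_k|\le u^{1+\eta}$ on $I$, and $F_k$ has Lipschitz constant at most $u^\eta\sqrt N$ on each half of $I$.

*Step 5: the final stretch.* Put $n=p\lfloor m\sqrt u/p\rfloor$ and $N'=N-n$. We first sharpen (20) on this stretch.

Let $k\ge N-2n$ and $x-z_j\prec1/u$. By the Sherman–Morrison formula, adding the point $x_{k+1}$ increases $k/d(x,\xi_k,\tau')$ by

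$$\frac{[f_{\tau'}^\top(x)M^{-1}(\xi_k,\tau')f_{\tau'}(x_{k+1})]^2}{d^2(x,\xi_k,\tau')}+O(1/k)=\mathbf 1\{x_{k+1}\in U_j\}+O_\prec(1/u).$$

The equality follows from (19), because $f_{\tau'}^\top(z_j)M^{-1}(\xi^\tau,\tau')f_{\tau'}(z_i)$ equals $p$ if $i=j$ and $0$ otherwise.

By (18) and (23), replacing $\hat\tau^k$ by $\hat\tau^N$ changes $k/d(x,\xi_k,\cdot)$ by $O_\prec(\sqrt{mn}/u)$. Apply these two facts at the maximizers over $U_j$ at times $k$ and $N$. This gives

$$a_j(k)=n_j(k)+[a_j(N)-n_j(N)]+O_\prec(n/u).$$

Call $n_j(k)+a_j(N)-n_j(N)$ the shifted count of cell $j$. From time $N-2n$ on, a cell is selected only when its shifted count is within $O_\prec(n/u)$ of the smallest. By (20), every cell is selected between $N-2n$ and $N'$. Looking at the last selection of each cell, we see that the shifted counts differ by $O_\prec(1+n/u)$ both at time $N'$ and at time $N$. Therefore

$$n_j(N)-n_j(N')=n/p+O_\prec(1+n/u).\tag{25}$$

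Now $L_k=\max\Lambda_k$. So $L_N-L_{N'}$ lies between the values of $\Lambda_N-\Lambda_{N'}$ at the maximizers of $\Lambda_{N'}$ and of $\Lambda_N$. By (9), each maximizer $(\beta',\tau')$ satisfies $\|\tau'-\tau\|+|\beta'/\beta-1|\prec1/u$. With sums over $N'<i\le N$, we have the exact identities

$$S_N(\tau')-S_{N'}(\tau')=\sum(Y_i-\bar Y_{N'})\,h_{\xi_N}(x_i,\tau'),$$

$$Nv(\xi_N,\tau')-N'v(\xi_{N'},\tau')=\sum h_{\xi_{N'}}(x_i,\tau')\,h_{\xi_N}(x_i,\tau').$$

Here $Y_i-\bar Y_{N'}=\varepsilon_i+\beta h^\circ(x_i)+O_\prec(|\beta|/u)$, and both centred functions equal $h^\circ+O_\prec(1/u)$. By (16), $\sum\varepsilon_i[h_{\xi_N}(x_i,\tau')-h^\circ(x_i)]\prec\sqrt n/u$. Since $\beta^2n\asymp\sqrt u$, it follows that

$$L_N-L_{N'}=\beta\sum\varepsilon_ih^\circ(x_i)+\frac{\beta^2}2\sum h^\circ(x_i)^2+O_\prec(u^{-1/2}).$$

Replace each $x_i$ by its $z_j$. By (19) and the exponential maximal inequality, this costs $O_\prec(u^{-1/2})$. Then replace the number of visits to each cell by $n/p$. By (25) and the maximal inequality for the unused errors, this costs $O_\prec(|\beta|\sqrt{1+n/u})$. We obtain

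$$L_N=L_{N'}+\beta^2nv/2+s_\beta\,\chi+O_\prec(m^{-1/2}+u^{-1/4}),\tag{26}$$

where $s_\beta=|\beta|\sqrt{nv}\asymp u^{1/4}$ and

$$s_\beta\,\chi=\beta\sum_jh^\circ(z_j)\big[E_j(n_j(N')+n/p)-E_j(n_j(N'))\big].$$

The variable $\chi$ is exactly $\mathcal N(0,1)$ and is independent of $\mathcal F_{N'}$.

*Step 6: integration over $\beta$.* Outside a negligible event, the error in (26) is bounded by a negative power of $u$. We remove it by enlarging or shrinking $J$ by $o(1)$.

Let $\varphi$ be the standard normal density. Given $\mathcal F_{N'}$, the remaining terms of (26) have, at the point $u^2/2+x$, the density

$$s_\beta^{-1}\,\varphi\big[(u^2/2+x-L_{N'}-\beta^2nv/2)/s_\beta\big].$$

Substituting (24) changes the argument of $\varphi$ by $O_\prec(u^{-1/4})$. When this argument is at most $\log u$ in absolute value, the density is multiplied by $1+o(1)$. Otherwise both values are $O(u^{-q})$ for every $q$.

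The law of the error sequences does not depend on $\beta$, so we may integrate over $\beta$ with these sequences fixed. It remains to evaluate

$$\int_Is_\beta^{-1}\,\varphi\Big[\frac{u^2/2+x-\beta^2Nv/2-F_{N'}(\beta)}{s_\beta}\Big]\,d\beta,\qquad|x|\le2\sqrt u .$$

By the bounds on $F_{N'}$, the numerator is strictly monotone on each half of $I$, and it vanishes at a point with $|\beta|\sim u/\sqrt{Nv}$. On the range where the argument of $\varphi$ is at most $\log u$ in absolute value, the numerator has slope $[1+o(1)]\,u\sqrt{Nv}$ in absolute value, and $s_\beta$ is constant up to a factor $1+O(1/u)$. Each half of $I$ therefore contributes $[1+o(1)]/(u\sqrt{Nv})$, uniformly in $x$. Integration over $x$ completes the proof. ■

*Proof of Theorem 3.* Take $\nu=1$ in (11). By (12), the event $L_N>u^2/2+\sqrt u$ contributes $O(u^{-q}e^{-u^2/2})$ for every $q$. On the rest of the rejection region, (14) gives $|b_N|\sim u$ and $\psi(\xi_N)=\psi(\xi^\tau)+o(1)$.

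Let $\tau$ be regular. Approximating the exponential by step functions, Lemma 2 gives

$$\int_IE_{\beta,\tau}\big[e^{-L_N};\ \psi(\xi_N)<L_N-u^2/2\le\sqrt u\,\big]\,d\beta\sim\frac{2e^{-u^2/2-\psi(\xi^\tau)}}{u\sqrt{N\,v(\xi^\tau,\tau)}} .$$

If $\tau$ is at distance at least $u^{-1/2}$ from $\partial T$, (13) then shows that the inner integral in (11) is

$$[1+o(1)]\,\Psi(u)\,e^{-\psi(\xi^\tau)}\lambda(\xi^\tau,\tau).$$

Fatou's lemma gives the lower bound stated in the theorem.

When every $\tau$ is regular, the convergence is uniform. By (12) and Lemma 2, the values of $\tau$ within $u^{-1/2}$ of $\partial T$ contribute $O(u^{\eta-1/2})\Psi(u)$ for every $\eta>0$. This proves the equivalence. ■

*Proof of Corollary 1.* We first check that (2) holds uniformly over fixed $N$-point designs in $\Xi_0$. For a fixed design, $\rho_N$ and $w_N$ do not depend on $\beta$. Hence $\sqrt{2L_N}=\max|b_N\rho_N+w_N|$ is a convex function of $b_N$. By (9), its slope has absolute value $|\rho_N(\hat\tau^N)|=1+o(1)$ on $I$, outside a negligible event. This gives the conclusion of Lemma 2 with $\xi$ in place of $\xi^\tau$. The proof of Theorem 3 then gives (2), with constants that depend on $\Xi_0$ only.

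Let $u$ be the large root of $\Psi(u)=\alpha$; it satisfies (5). The uniform form of (2) gives $c_\alpha(\xi)=u^2/2+\log V(\xi)+o(1)$. The function $V$ is continuous and positive on $\Xi_0$. Applying Theorem 3 with $\psi=\log V\pm\epsilon$, and letting $\epsilon\to0$, proves the first statement. The second is Theorem 3 with $\psi=0$. ■
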